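# Continuous Algorithms for the Facility Location Problem: A Sharp Threshold at 1.463

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well metric uncapacitated facility location can be approximated by an algorithm whose output varies continuously with its input. Fix the metric, and let every opening cost and demand change by a factor of at most $e^\delta$. A randomized algorithm is *$\Lambda$-Lipschitz* if, when it is rerun with the same random bits, the facilities it adds or drops have expected opening cost at most $\Lambda\delta\cdot OPT$. The threshold is the Guha–Khuller constant $\gamma\approx1.463$. For every fixed $\epsilon>0$ we give an $O(\log^{3/2}n)$-Lipschitz algorithm with expected approximation ratio $\gamma+\epsilon$. It runs in polynomial time, up to exponentially small numerical error. Conversely, every algorithm with expected ratio $\gamma-\epsilon$ has Lipschitz constant $n^{\Omega(1)}$. This lower bound uses no complexity assumption and allows unlimited running time. The same dichotomy holds along the tradeoff $(\lambda,1+2e^{-\lambda})$ between facility and service cost, for every $\lambda\ge\gamma$.

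## 1 Introduction

This paper relates the quality of a facility location solution to its stability under small changes in the data. Costs and demands are seldom known exactly, and many algorithms vary them on purpose. One would therefore like nearby instances to receive nearby solutions.

The first constant approximation for the problem is due to Shmoys, Tardos and Aardal [23]. Guha and Khuller [10] proved hardness below the root $\gamma\approx1.463$ of $\gamma=1+2e^{-\gamma}$. Charikar and Guha [6] used cost scaling to exploit separate guarantees for facility and service cost. Jain, Mahdian and Saberi [13] extended the hardness to the curve $(\lambda,1+2e^{-\lambda})$, which Byrka and Aardal [3] attained for $\lambda\ge1.678$. Li [17] obtained the ratio 1.488. Recently, the iterative rounding of Byrka et al. [4] was strengthened by OpenAI [20] in a way that yields $\gamma+\epsilon$ (see [5]), and Hajiaghayi, Mahdian and Mirrokni [12] reached $\gamma$ itself.

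Continuity appears in the work of Charikar and Guha on $k$-median. They showed that the dual variables of the Jain–Vazirani algorithm [14] move by at most $2^n$ times the change in the price of a facility. The set of open facilities can still jump, and their 4-approximation comes from analyzing a jump. This raises the question of which ratios are possible without such jumps.

Varma and Yoshida [25] and Kumabe and Yoshida [15, 16] developed sensitivity and Lipschitz continuity for graph and covering problems, with other measures of distance between inputs. Fleming and Yoshida [8] obtained sensitivity lower bounds from PCP constructions. For facility location, An, Norouzi-Fard and Svensson [1] gave a stable rounding that loses a larger constant. Algorithms with small recourse are also known [2, 11], but their output depends on earlier inputs. We know of no earlier result that identifies the best ratio of a continuous facility location algorithm.

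### 1.1 Our Results

We show that the limit imposed by continuity equals the limit imposed by NP-hardness. Throughout, the metric is fixed, guarantees hold in expectation, and the two runs being compared share their random bits.

For every fixed $\epsilon>0$ we obtain ratio $\gamma+\epsilon$ with Lipschitz constant $O(\log^{3/2}n)$ (Theorem 4.1). If all opening costs and demands drift by a relative amount $\delta$, the solution changes by only $O(\delta\log^{3/2}n)\cdot OPT$. The algorithm needs no memory of the previous instance.

Below $\gamma$, stability fails completely (Theorem 5.1). For every algorithm with ratio $\gamma-\epsilon$, there are instances on which a relative change of $n^{-\Omega(1)}$ in the opening costs changes the solution by $\Omega(OPT)$.

The algorithm has three parts. We first regularize the LP, as is common for Lipschitz algorithms [16]. This does not suffice, because one cheap facility may influence the rounding of very many others. We remove such influence by a fractional form of greedy augmentation [6, 10], in which the facilities play the role of clients. We then round in a constant number of rounds. The rounding follows the framework of [4], and the idea of tapering it by distance is from [20], as described in [5]. We supply our own taper and potential function, with a full analysis.

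For the lower bound we turn a continuous algorithm into a strategy for a two-prover game in which the provers see slightly different costs. The game is hard because of an overlap gap (see [9]) in expander codes. Parallel repetition [22] and the reductions of Feige [7] and Guha and Khuller [10] then give the exact constant.

Our lower bound holds for all facility factors $\lambda\ge1$, but the algorithm needs $\lambda\ge\gamma$. We do not treat $k$-median or changes in the distances. The constants depend very badly on $\epsilon$.

### 1.2 Problem Definition

An instance has $n$ points in a metric $d$, each a facility or a client. Facility $i$ has opening cost $f_i>0$. Client $j$ has demand $w_j\ge0$, and some demand is positive. A set $S$ of facilities costs $f(S)+\sum_jw_jd(j,S)$, and the minimum cost is $OPT$.

For a vector $y$ on the facilities let $\|y\|=\sum_if_i|y_i|$. Let $B(j,R)$ be the set of facilities within distance $R$ of a point $j$. A *fractional solution* is a vector $y\ge0$ with $\sum_iy_i\ge1$. Its facility cost is $\|y\|$ and its service cost is $C(y)=\sum_jw_jC_j(y)$, where
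$$C_j(y)=\int_0^\infty\bigl(1-y(B(j,R))\bigr)^+dR .$$
The minimum of $\|y\|+C(y)$ is the value $LP\le OPT$ of the standard relaxation.

Two instances on the same metric are *$\delta$-close* if corresponding opening costs and demands agree within a factor $e^\delta$. An algorithm is *$\Lambda$-Lipschitz* if, for all $\delta\le1/4$, its outputs $S,S'$ on $\delta$-close instances satisfy
$$\mathbf E\,f(S\triangle S')\le\Lambda\,\delta\cdot OPT$$
when both runs use the same random bits.

We fix $\epsilon\le1/10$. Constants in $O(\cdot)$ are absolute in Sections 2 and 3, while those in $O_\epsilon(\cdot)$ depend on $\epsilon$. When two instances are compared, they are $\delta$-close and primes refer to the second.

## 2 Facility Location and Regularization

In this section we construct stable fractional solutions. Following Mettu and Plaxton [18], define $r_i$ by $\sum_jw_j(r_i-d(i,j))^+=f_i$. Let $L\ge4/\epsilon$ be a constant to be fixed in Section 3.3. For every point $j$ put
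$$\alpha(j)=\min_i\,(d(j,i)+r_i),\qquad \ell(j)=\min_i\,(d(j,i)+Lr_i).$$
Both functions are 1-Lipschitz in the metric, and $\alpha\le\ell\le L\alpha$.

**Lemma 2.1** *We have $\sum_jw_j\alpha(j)\le2LP$. Between $\delta$-close instances, $r_i,\alpha,\ell$ change by a factor of at most $e^{2\delta}$, and $LP$ by at most $e^\delta$.*

**Proof:** The values $a_j=\min_i\max\{r_i,d(i,j)\}$ of Pál and Tardos [21] satisfy $\sum_jw_j(a_j-d(i,j))^+\le f_i$. They are therefore dual feasible, and $\alpha(j)\le2a_j$. For the second claim, multiplying $r_i$ by $c\ge1$ multiplies the sum that defines it by at least $c$. □

Let $\tau=LP/n$ and $\eta=\epsilon/\ln(1+4n)$. We replace the facility cost by
$$\Psi(x)=\sum_i\psi(f_ix_i),\qquad \psi(t)=\int_0^t\bigl(1+\eta\ln(1+u/\tau)\bigr)du .$$
On $[0,4LP]$ the slope of $\psi$ lies in $[1,1+\epsilon]$. Its second derivative is $\eta/(t+\tau)$. Define
$$\chi^2(x,x')=\sum_i\frac{f_i^2(x_i-x_i')^2}{f_i\max\{x_i,x'_i\}+\tau}.$$

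**Lemma 2.2** *Let $G,G'$ be convex. Suppose $x,x'$ minimize $\Psi+G$ and $\Psi'+G'$ over the same convex set of nonnegative vectors, and each has facility cost at most twice its own LP value. Then $\|x-x'\|^2\le7LP\cdot\chi^2(x,x')$ and*
$$\tfrac\eta2\chi^2(x,x')\le O(\delta)\|x-x'\|+(G-G')(x')-(G-G')(x).$$
*If $G,G'$ are differentiable, their Bregman divergences between $x$ and $x'$ may be added to the left side.*

**Proof:** The first claim is Cauchy–Schwarz. By minimality, $(\Psi+G)(x')-(\Psi+G)(x)$ is at least the Bregman divergence of $\Psi$ at $x$, which is at least $\eta\chi^2/2$. In the differentiable case we also gain the divergence of $G$. Add the corresponding inequality for $\Psi'+G'$. Between $x$ and $x'$, the $i$th partial derivative of $\Psi-\Psi'$ has absolute value $O(\delta)f_i$, and the claim follows. □

From now on, $y$ is the fractional solution minimizing $\Psi(y)+C(y)$.

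**Lemma 2.3** *(a) $\|y\|+C(y)\le(1+\epsilon)LP$.*

*(b) Every point $j$ has $y(B(j,3\alpha(j)))\ge1$, and so $C_j(y)\le3\alpha(j)$.*

*(c) $\chi^2(y,y')=O(\delta^2/\eta^2)LP$.*

**Proof:** For (a), compare $y$ with an optimal fractional solution.

For (b), let $\rho_j$ be the least radius with $y(B(j,\rho_j))\ge1$. Raising $y_i$ cannot help, so $\sum_jw_j(\rho_j-d(i,j))^+\le2f_i$. By the definition of $r_i$, some client with $d(i,j)<r_i$ then has $\rho_j\le2r_i$. Thus $y(B(i,3r_i))\ge1$ for every $i$, which gives (b).

For (c), let $\bar y$ be the coordinatewise maximum of $y$ and $y'$. Minimality gives $C(y)-C(\bar y)\le2\|y-y'\|$, and a similar bound holds for $y'$. Each $C_j$ is nonincreasing, so $\sum_jw_j|C_j(y)-C_j(y')|=O(\|y-y'\|)$. Lemma 2.2 now gives $\eta\chi^2=O(\delta)\|y-y'\|=O(\delta)\sqrt{LP\cdot\chi^2}$. □

### 2.1 Fractional augmentation

We next buy a small amount of extra facility mass to limit the influence of any one facility. Let $\omega_i=f_iy_i+\tau$, so that $\sum_i\omega_i\le3LP$. Let $\phi_i(R)=\alpha(i)/(\alpha(i)+R)^2$, which has integral 1. Let $z^0\ge0$ minimize
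$$\Psi(x)+\epsilon\sum_i\omega_i\int_0^\infty\phi_i(R)\,e^{-x(B(i,R))}dR ,$$
and put $z=z^0+\epsilon y$. We abbreviate $\Gamma=\delta\eta^{-3/2}LP$.

**Lemma 2.4** *We have $\|z\|\le5\epsilon LP$ and $\|y-y'\|+\|z-z'\|=O(\Gamma)$. Every facility $q$ satisfies*
$$\sum_i\frac{\omega_i}{\alpha(i)}\int_0^{L\alpha(i)}\mathbf 1[q\in B(i,R)]\,e^{-z(B(i,R))}dR=O_\epsilon(f_q).\tag{1}$$

**Proof:** Comparison with the zero vector gives $\|z^0\|\le3\epsilon LP$. The partial derivative of the objective in coordinate $q$ is nonnegative at $z^0$. This gives (1), because $z\ge z^0$ and $\phi_i(R)\ge1/((L+1)^2\alpha(i))$ for $R\le L\alpha(i)$.

For stability, write $m=\epsilon\omega_i\phi_i(R)$ and $t=e^{-z^0(B(i,R))}$. The Bregman divergence of the exponential is $t'-t+t\ln(t/t')\ge(t-t')^2/2$. Also
$$(m-m')(t'-t)\le\tfrac12(m+m')(t-t')^2+\frac{(m-m')^2}{2(m+m')}.$$
In Lemma 2.2 the first term on the right is absorbed by the two divergences. The second, summed over $i$ and integrated over $R$, is $O(\delta^2LP+\chi^2(y,y'))=O(\delta^2/\eta^2)LP$. Hence $\chi^2(z^0,z^{0\prime})=O(\delta^2/\eta^3)LP$, and the bounds on the norms follow. □

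Let $P$ contain each facility $q$ independently with probability $1-e^{-z_q}$. Define
$$D(j)=\mathbf E\min\{d(j,P),\ell(j)\}=\int_0^{\ell(j)}e^{-z(B(j,R))}dR .$$
As an average of 1-Lipschitz functions, $D$ is 1-Lipschitz in the metric. During the rounding, facility $i$ will be influenced only by
$$N(i)=\{q:\ d(i,q)+\epsilon\alpha(i)<D(i)\}.$$
Write $\bar\omega_i=\min\{\omega_i,\omega_i'\}$.

**Lemma 2.5** *(a) $y(N(i))=O_\epsilon(1)$ for every $i$.*

*(b) $\sum_{i:\,q\in N(i)}\omega_i=O_\epsilon(f_q)$ for every $q$.*

*(c) $\sum_i\bar\omega_i\,|D(i)-D'(i)|/\alpha(i)=O_\epsilon(\Gamma)$.*

**Proof:** If $q\in N(i)$, then
$$\epsilon\alpha(i)<D(i)-d(i,q)\le\int_{d(i,q)}^{\ell(i)}e^{-z(B(i,R))}dR .$$
With (1), this gives (b). Taking the farthest $q\in N(i)$ gives $\epsilon\le Le^{-\epsilon y(N(i))}$, which is (a).

For (c), the change in $\ell(i)$ contributes $O_\epsilon(\delta)\alpha(i)$ to $|D(i)-D'(i)|$. Bound the change in the integrand using $|e^{-a}-e^{-b}|\le|a-b|(e^{-a}+e^{-b})$, and apply (1) in both instances. The total is $O_\epsilon(\delta LP+\|z-z'\|)$. □

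## 3 Rounding the Fractional Solution

### 3.1 The algorithm

For $s\in[0,\gamma]$ define the taper
$$K(s,u)=\frac{1-u}{1-u+2e^{-s}u}\quad(0\le u\le1),\qquad K(s,u)=0\quad(u\ge1).$$
It is nonincreasing in $u$, and it is $O(1)$-Lipschitz in $s$ and in $\ln u$. Let $\nu\le\epsilon$ be a small constant fixed below, and let $T=\lceil\nu^{-1}\ln(L/\epsilon)\rceil$. The output is $S=P\cup S_1\cup Q$, constructed with independent randomness in three steps.

**Step 1.** Sample $P$, by including $q$ if a standard exponential variable attached to $q$ is at most $z_q$.

**Step 2.** Set $s_i=\gamma$ for every facility and repeat the following round $T$ times.

1. Put $\mu_q=y_qs_q$. For each $i$, let $R_i$ be the largest $R\le D(i)$ such that
$$\sum_q\mu_q\,K\!\left(s_i,\frac{d(i,q)+\epsilon\alpha(i)}{R}\right)\le1 .$$
Let $\kappa_{iq}$ be the value of $K$ in this sum at $R=R_i$, and let $\theta_i=1-\sum_q\mu_q\kappa_{iq}$.
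2. Each facility $q$ *fires* once for every point that a fresh unit-rate Poisson process places in $[0,\nu\mu_q]$. Facilities that fire join $S_1$.
3. Multiply each $s_i$ by $e^{-\nu\theta_i}$, and also by $1-\kappa_{iq}$ for every firing of every $q$.

**Step 3.** Draw $\vartheta$ uniformly from $[1,2]$ and let $B_i=B(i,\vartheta\alpha(i)/\epsilon)$. Give each facility a unit-intensity Poisson process on $[0,\infty)^2$. A point $(\xi,t)$ of the process of $i$ with $\xi\le y_i$ is an *arrival* at $i$ at time $t$. Call $B_i$ *clear at time $t$* if it contains no member of $P\cup S_1$ and no arrival before $t$. Put $i$ in $Q$ if it has an arrival at a time $t$ such that $t\le\epsilon$ or $B_i$ is clear at time $t$.

The sum in Step 2 is continuous and nondecreasing in $R$, and it vanishes for small $R$. Hence $\theta_i>0$ only if $R_i=D(i)$. Also $\kappa_{iq}>0$ only if $q\in N(i)$. Each round multiplies $s_i$ by exactly $e^{-\nu}$ in expectation, so
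$$\Pr[i\in S_1]\le\frac{\nu\gamma y_i}{1-e^{-\nu}}\le(1+\epsilon)\gamma y_i .\tag{2}$$

Step 3 uses exponential clocks in the manner of [1]. It only repairs rare failures.

### 3.2 An inequality for two facilities

The analysis of Step 2 rests on the following lemma. Let $J(x)=(e^x-1)/x-1$, with $J(0)=0$.

**Lemma 3.1** *Let $s,s'\in(0,\gamma]$, $a=2e^{-s}$, $d,d',R>0$ and $u\in[0,1]$. Put*
$$m=d+\max\{d',2d/3\},\qquad\rho=\tfrac13(2d'/3-d)^+,$$
$$p=\tfrac13(d+uR)\bigl(1+a+aJ(sK(s,u))\bigr)-d .\tag{3}$$
*Then for every $b\ge d+uR$ and every $\kappa\in[K(s,m/R),1]$,*
$$s\Bigl(p+d-\frac{(1+a)b}3\Bigr)+ss'\Bigl(\frac{b-d-m}3-\kappa(p-\rho)\Bigr)\le\frac{ab}3\bigl((s-s')^+\bigr)^2.\tag{4}$$

**Proof:** Since $1+a\ge\gamma\ge s'$, the left side is nonincreasing in $b$. We may therefore take $b=d+uR$. By homogeneity take $R=1$. Write $J$ for $J(sK(s,u))$, and put
$$t=J/s,\qquad A=\frac{t}{1-3t/8},\qquad\zeta=\frac{3aA}5 .$$

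*Numerical bounds.* We have $t\le J(\gamma)/\gamma<8/9$. Hence $A\le4/3$, $A\le3t/2$, and $t\le A-A^2/4$. Comparing power series gives $J(x)\le x/(2-2x/3)$ for $0\le x<3$. So for $u<1$,
$$\frac1A\ge\frac2{K(s,u)}-\frac{2s}3-\frac38=\frac{13}8-\frac{2s}3+\frac{2au}{1-u}.$$
On $[0,\gamma]$, differentiation shows
$$\tfrac85\le\left(\tfrac{13}8-\tfrac{2s}3\right)e^s\le3,\qquad\left(1-\tfrac{2s}3\right)e^s\le\tfrac65 .$$
Combining these with $A-J\le(1-2s/3)A$ yields
$$A-J\le1-\frac1{3a},\qquad A-J\le\zeta,\qquad\zeta\le\frac{3(1-u)}{4+6u}\le\frac{3(1-\sqrt u)}{3+\sqrt u}.\tag{5}$$
The last step is $5u-4\sqrt u+1\ge0$. If $u=1$, then $A=J=\zeta=0$ and (5) holds as well.

*Reduction.* The left side of (4) equals $\frac s3(abJ-s'W)$, where $W=3\kappa(p-\rho)+m-u$. It suffices to prove $W\ge abA$, because then
$$J-s'A\le(s-s')A-\frac{sA^2}4\le\frac{((s-s')^+)^2}{s}.$$
Substituting (3) and using $m-2d-3\rho\ge-d/3$ gives
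$$W\ge\kappa\bigl(ab(1+J)-d/3\bigr)+(1-\kappa)(m-u).\tag{6}$$
This bound is linear in $\kappa$, so we check the two endpoints. At $\kappa=1$ it is at least $abA$, by $d\le b$ and the first inequality of (5).

*The endpoint $\kappa=K(s,m)$.* Suppose first that $m\le1$. Subtract $abA$ from the right side of (6), and multiply by $(1-m+am)/a$. The result is
$$(1-m)\,d\Bigl(1+J-A-\frac1{3a}\Bigr)+(1-m)\,u\,(1+J-A)+m(m-u)-aAm(u+d).$$
By (5) and $d\le3m/5$, this is at least
$$H(m)=(1-\zeta)(u-um+m^2)-um(1+5\zeta/3).$$
Since $u+m^2\ge2m\sqrt u$, the last inequality of (5) gives
$$H(m)\ge m\sqrt u\,\bigl(2(1-\sqrt u)-\zeta(2+\tfrac23\sqrt u)\bigr)\ge0 .$$
If $m>1$, then $\kappa=0$ and
$$m-u-abA\ge m(1-\zeta)-u(1+5\zeta/3)\ge H(1)\ge0 .$$
This completes the proof. □

### 3.3 Approximation Factor

**Lemma 3.2** *If $\nu$ is small enough in terms of $\epsilon$ and $L$, then every point $j$ satisfies*
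$$\mathbf E\min\{d(j,P\cup S_1),\ell(j)\}\le\gamma C_j(y)+O(\epsilon)\alpha(j).$$

**Proof:** The sets $P$ and $S_1$ are independent. By Jensen's inequality it suffices to bound the expected final value of
$$b=\min\{D(j),\,d(j,S_1)\}.$$
Let $x\le y$ be the unit of facility mass nearest to $j$, and put $d_i=d(j,i)+\epsilon\alpha(i)$. Define
$$h(s)=\frac{1+2e^{-s}-s}3,\qquad G_i=\min\{b,\ s_id_i+h(s_i)b\},\qquad\Phi=\sum_ix_iG_i .$$
The function $h$ is convex and decreasing, with $h(0)=1$ and $h(\gamma)=0$. The last equation is where the value of $\gamma$ enters. We have $s/\gamma\le1-h(s)\le s$, and $G_i$ is nondecreasing in $b$. Initially
$$\Phi\le\gamma\sum_ix_id_i\le\gamma C_j(y)+O(\epsilon)\alpha(j).$$

Consider one round. Call $i$ *live* if $x_i>0$ and $G_i<b$. Then $s_i>0$ and $d_i<b$. For live $i$, let $p_i$ be the maximum of (3), with $(s,d,R)=(s_i,d_i,R_i)$, over all $u\in[0,1]$ with $d_i+uR_i\le b$. Since $2e^{-s}(1+J(s))\le2$, we have $p_i\le b-d_i$. Replacing $s$ by $(1-k)s$ changes $sd+h(s)b$ by exactly
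$$sk\Bigl(\tfrac b3\bigl(1+2e^{-s}(1+J(sk))\bigr)-d\Bigr).\tag{7}$$
For the analysis, *mark* each firing of a live facility $q$ independently with probability $x_q/y_q$. Three kinds of event affect a live $G_i$.

- *An unmarked firing of $q$ raises $G_i$ by at most $s_i\kappa_{iq}p_i$.* This is clear if $\kappa_{iq}=0$. Otherwise $\kappa_{iq}=K(s_i,u)$ with $u<1$, and the new $b$ is at most $\min\{b,d_i+uR_i\}$. Lower $b$ to this value and apply (7). If the minimum is $b$, decreasing $u$ to $(b-d_i)/R_i$ only increases the bracket in (7).
- *The factor $e^{-\nu\theta_i}$ raises $G_i$ by at most $\nu\theta_is_ip_i+O(\nu^2)b$.* Indeed, if $\theta_i>0$, then $b\le D(j)\le d_i+R_i$. So $u=(b-d_i)/R_i$ is allowed in the definition of $p_i$.
- *After a marked firing of $q$, we have $G_i\le d_q-s_i(1-\kappa_{iq})\rho_{iq}$, where $\rho_{iq}=\frac13(2d_q/3-d_i)^+$.* This follows from $b\le d_q$ and $1-h(s)\ge2s/3$.

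If $i$ is not live, $G_i$ cannot increase, and it is at most $d_q$ after a marked firing of $q$.

Only marked firings and firings in $N(i)$ can change these bounds. By Lemma 2.5(a) their expected number is $O_\epsilon(\nu)$, so two of them occur with probability $O_\epsilon(\nu^2)$. Put $U_i=b-G_i$, and recall that $\theta_i+\sum_q\mu_q\kappa_{iq}=1$. The expected change in $\Phi$ is thus at most $\nu Z+O_\epsilon(\nu^2)b$, where
$$Z=-\sum_ix_is_i(b-d_i-p_i)+\sum_{i,q}x_ix_qs_q\Bigl(U_i-s_i\bigl(\kappa_{iq}p_i+(1-\kappa_{iq})\rho_{iq}\bigr)\Bigr)$$
and the sums are over live facilities.

We claim that $Z\le0$. The terms of the first sum are nonnegative, so multiplying it by $\sum_qx_q\le1$ only increases $Z$. We then have one double sum. Use the notation of Lemma 3.1 with $(s,d)=(s_i,d_i)$ and $(s',d')=(s_q,d_q)$. Since $U_i=s(b/3-d)+b(2-a)/3$, the coefficient of $x_ix_q$ is
$$\frac b3(s'-s)(2-a)+ss'\,c(d,d')+[\text{left side of (4)}],$$
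where $\kappa=\kappa_{iq}$ and
$$c(d,d')=\frac{m-2d}3-\rho=\begin{cases}-d/9,&d'\le2d/3,\\ (d'-d)/3,&2d/3\le d'\le3d/2,\\ d'/9,&d'\ge3d/2.\end{cases}$$
Lemma 3.1 applies because $d(i,q)+\epsilon\alpha(i)\le d_i+d_q\le m$.

Add the coefficients of $(i,q)$ and $(q,i)$, assuming $s\ge s'$. The terms with $c$ cancel. The first terms sum to
$$-\tfrac b3(s-s')\bigl(2e^{-s'}-2e^{-s}\bigr)\le-\tfrac{ab}3(s-s')^2 .$$
By (4), the remaining terms sum to at most $\frac{ab}3(s-s')^2$. This proves the claim.

Finally, $b\le L\alpha(j)$ throughout. For small $\nu$, the errors in all $T$ rounds therefore total at most $\epsilon\alpha(j)$. At the end,
$$\mathbf E[b-\Phi]\le L\alpha(j)\sum_ix_i\,\mathbf E s_i\le\gamma\epsilon\alpha(j),$$
which proves the lemma. □

**Lemma 3.3** *There is a constant $c_\epsilon$, independent of $L$, such that $\mathbf E\,d(j,S)^2\le c_\epsilon\alpha(j)^2$ for every point $j$.*

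**Proof:** Fix $\vartheta$. Start at the earliest arrival in $B(j,3\alpha(j))$, say at $i_0$ at time $t_0$. By Lemma 2.3(b), $t_0$ is dominated by a standard exponential variable. While $t_k>\epsilon$ and $B_{i_k}$ contains an earlier arrival, move to the earliest arrival $(i_{k+1},t_{k+1})$ in that ball.

Suppose the walk stops after $M$ moves. Then $B_{i_M}$ contains a member of $S$. Each move multiplies $\alpha$ by at most $g=1+2/\epsilon$, so $d(j,S)\le4g^{M+1}\alpha(j)$.

The balls already inspected contain no arrival before $t_k$, and the other facilities have not been examined. Given that the walk continues, $t_{k+1}$ is thus an exponential variable conditioned to be below $t_k$. It is dominated by a uniform variable on $[0,t_k]$. Markov's inequality for $p$th powers gives
$$\Pr[M>k]\le p!\,\epsilon^{-p}(p+1)^{-k}.$$
Taking $p\ge2g^2$ bounds $\mathbf E\,g^{2M}$ in terms of $\epsilon$ alone. □

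We now fix $L=\max\{c_\epsilon,4\}/\epsilon$, and then $\nu$ as in Lemma 3.2.

**Theorem 3.1** *The output has expected facility cost at most $\gamma\|y\|+O(\epsilon)LP$ and expected service cost at most $\gamma C(y)+O(\epsilon)LP$.*

**Proof:** For a point $j$, choose $k$ with $\ell(j)=d(j,k)+Lr_k$. Then $\ell(k)=Lr_k$ and $\alpha(k)\le r_k\le\alpha(j)$. By Lemma 3.3,
$$\mathbf E(d(j,S)-\ell(j))^+\le\mathbf E(d(k,S)-Lr_k)^+\le c_\epsilon r_k/L\le\epsilon\alpha(j).$$
Together with Lemmas 3.2 and 2.1, this bounds the service cost.

The facility costs of $S_1$ and $P$ are bounded by (2) and Lemma 2.4. For $Q$, each ball $B_i$ has $y$-mass at least 1, so it has no arrival before $t$ with probability at most $e^{-t}$. Hence
$$\Pr[i\in Q]\le y_i\bigl(\epsilon+\Pr[d(i,P\cup S_1)>\alpha(i)/\epsilon]\bigr).$$
If $\ell(i)\ge\alpha(i)/\epsilon$, the last probability is $O(\epsilon)$ by Lemma 3.2 and Markov's inequality. Otherwise choose $k$ as above for the point $i$. The event then implies $d(k,P\cup S_1)>\ell(k)\ge L\alpha(k)$, which has probability $O(1/L)$ for the same reason. So $\mathbf E f(Q)=O(\epsilon)LP$. □

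### 3.4 Continuity

**Theorem 3.2** *On $\delta$-close instances and with the same random bits, $\mathbf E f(S\triangle S')=O_\epsilon(\delta\log^{3/2}n)\,LP$.*

**Proof:** We bound the change in each of the three sets by $O_\epsilon(\Gamma)$. For the first, $\mathbf E f(P\triangle P')\le\|z-z'\|=O(\Gamma)$.

*The set $S_1$.* Let $Y=\mathbf E\sum_i\bar\omega_i|s_i-s'_i|$ at the start of a round. Initially $Y=0$. Since $\mu_q=y_qs_q$,
$$\mathbf E\|\mu-\mu'\|=O(Y+\Gamma).\tag{8}$$
Put $m_i=\sum_{q\in N(i)\cup N'(i)}|\mu_q-\mu_q'|$. Lemma 2.5(b), applied in both instances, gives $\sum_i\bar\omega_im_i=O_\epsilon(\|\mu-\mu'\|)$.

Fix $i$. For $\sigma\in(0,1]$, let $v(\sigma)$ be the vector of summands in Step 2 at $R=\sigma D(i)$. If $N(i)\cup N'(i)$ is empty, both vectors vanish. Otherwise $\max\{D(i),D'(i)\}=\Omega(\epsilon\alpha(i))$. The Lipschitz bounds on $K$ and Lemma 2.5(a) then give, for every $\sigma$,
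$$|v(\sigma)-v'(\sigma)|_1\le e_i:=m_i+O_\epsilon\Bigl(|s_i-s_i'|+\delta+\frac{|D(i)-D'(i)|}{\alpha(i)}\Bigr).$$

Suppose the two runs choose $\sigma<\sigma'$. Then $|v(\sigma)|_1=1\ge|v'(\sigma')|_1$. Since $v'$ is coordinatewise nondecreasing,
$$|v'(\sigma')-v'(\sigma)|_1=|v'(\sigma')|_1-|v'(\sigma)|_1\le e_i .$$
So in every case the vectors $(\mu_q\kappa_{iq})_q$ of the two runs are within $2e_i$ of each other, and $|\theta_i-\theta'_i|\le2e_i$.

Facility $q$ has $\nu\min\{\mu_q,\mu'_q\}$ common firings and $\nu|\mu_q-\mu_q'|$ other firings in expectation. The expected increase of $|s_i-s_i'|$ in the round is therefore $O(e_i)$. Summing with weights $\bar\omega_i$ and using (8) and Lemma 2.5(c), the next value of $Y$ is $O_\epsilon(Y+\Gamma)$. There are $O_\epsilon(1)$ rounds, so $Y=O_\epsilon(\Gamma)$ throughout. By (8), $\mathbf E f(S_1\triangle S'_1)=O_\epsilon(\Gamma)$.

*The set $Q$.* Let $\pi_i(t)$ be the probability that the ball of $i$ is clear at time $t$ in the first run but not in the second. The Mecke formula for Poisson processes gives
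$$\mathbf E f(Q\setminus Q')\le(1+\epsilon)\|y-y'\|+\sum_i\omega_i\int_0^\infty\pi_i(t)\,dt .$$

First change only the radius, from $\vartheta\alpha(i)/\epsilon$ to $R=\vartheta\alpha'(i)/\epsilon$. This matters only if $B(i,3\alpha(i))$ has no arrival before $t$, and $\vartheta$ lies in an interval of length $O(\delta)$ determined by the other random choices. The contribution to $\pi_i(t)$ is $O(\delta)e^{-t}$.

Now fix $R$, and note that $3\alpha(i)\le R\le L\alpha(i)$. The three steps use independent randomness. So $B(i,R)$ is clear in the first run but not in the second with probability at most
$$e^{-t}e^{-z(B(i,R))}\sum_{q\in B(i,R)}\bigl(t|y_q-y'_q|+|z_q-z_q'|+\Pr[q\in S_1'\setminus S_1]\bigr).$$
Average over $\vartheta$, integrate over $t$, and sum with weights $\omega_i$. By (1) the result is
$$O_\epsilon\bigl(\|y-y'\|+\|z-z'\|+\mathbf E f(S_1\triangle S_1')\bigr)=O_\epsilon(\Gamma).$$
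The set $Q'\setminus Q$ is symmetric. □

### 3.5 Running Time

We described the algorithm in exact arithmetic. On rational inputs, the two strongly convex programs can be solved to exponentially small error in polynomial time, and the radii can be found by bisection. Step 2 has a constant number of rounds. In Step 3 we have $y_i\le1$ and every ball has mass at least 1. It is therefore enough to generate the Poisson points in $[0,1]\times[0,t]$ for polynomially large $t$.

For any polynomial $p$, this gives a polynomial-time implementation that agrees with the exact algorithm except with probability $2^{-p(\text{input size})}$. Our bounds hold for it up to an exponentially small multiple of $OPT$.

## 4 Scaling Costs

Cost scaling [6] extends the result to larger facility factors.

**Theorem 4.1** *Fix $\lambda\ge\gamma$ and $\epsilon>0$. There is an $O(\log^{3/2}n)$-Lipschitz algorithm whose expected cost is at most*
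$$(1+\epsilon)\bigl(\lambda F_{SOL}+(1+2e^{-\lambda})C_{SOL}\bigr)$$
*for every fractional solution with facility cost $F_{SOL}$ and service cost $C_{SOL}$. The Lipschitz constant depends on $\lambda$ and $\epsilon$, and the running time is polynomial in the sense of Section 3.5. In particular, $\lambda=\gamma$ gives expected ratio $(1+\epsilon)\gamma$.*

**Proof:** Put $\lambda_c=1+2e^{-\lambda}$ and $t=\lambda-\gamma$. Multiply all opening costs by $\lambda/\lambda_c$ and run the algorithm. Then open each facility with additional probability $1-e^{-ty_i}$, as in Step 1. This adds only $O(\Gamma)$ to the bound of Theorem 3.2.

By convexity, $e^{-tm}\le e^{-t}+(1-e^{-t})(1-m)^+$ for $m\ge0$. A client at distance $b$ before this last step therefore ends at expected distance at most $e^{-t}b+(1-e^{-t})C_j(y)$. The service factor becomes $1+(\gamma-1)e^{-t}=\lambda_c$, and the facility factor becomes $\lambda$.

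In the original costs, the expected total is at most $\lambda_c+O(\epsilon)$ times the LP value of the scaled instance. That value is at most $(\lambda/\lambda_c)F_{SOL}+C_{SOL}$. Rescaling $\epsilon$ finishes the proof. □

## 5 Lower Bound for Continuous Algorithms

We use three standard facts.

1. **Expanders [24].** There are constants $c$ and $\delta_0>0$ such that, for infinitely many $m$, some bipartite graph has $m$ *variables* of degree $c$ and $m/2$ *checks* of degree $2c$, and every set $U$ of at most $\delta_0m$ variables has at least $3c|U|/4$ neighbors. At least $|U|$ checks then meet $U$ exactly once.
2. **Hypercontractivity [19].** Let $t',t''$ be standard Gaussian vectors with coordinatewise correlation $\varrho\in[0,1]$. If $A$ has Gaussian measure $\mu(A)$, then $\Pr[t',t''\in A]\le\mu(A)^{2/(1+\varrho)}$.
3. **Parallel repetition [22].** If a finite two-prover game has value at most $1-\beta$, its $r$-fold repetition has value at most $(1-\beta')^r$. Here $\beta'>0$ depends only on $\beta$ and the sizes of the answer sets.

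### 5.1 A game with perturbed questions

A word $x\in\{\pm1\}^m$ satisfies a check if the product of its values on that check is 1. The words satisfying all checks form a linear code of dimension at least $m/2$. So there is a set $I$ of $m/2$ variables on which codewords take all possible values.

For $t\in\mathbb R^I$, obtain $\hat t$ by clipping to $[-1,1]$ and rounding toward zero to multiples of $1/m$. A value $x_v$ is *bad for $t$* if $v\in I$ and $x_v\hat t_v=-1$.

The game is as follows. Draw standard Gaussian vectors $t,t'$ with correlation $\rho=1-200/m$, and a uniformly random edge $(e,v)$ of the expander. Alice receives $(\hat t,e)$ and answers with an assignment satisfying the check $e$. Bob receives $(\hat t',v)$ and answers with a value for $v$. They win if they agree on $v$ and Bob's value is not bad for $t'$.

**Lemma 5.1** *For $m>200$, the game has value at most $1-\beta$, where $\beta=\min\{\delta_0/(40c),\,1/(1200c)\}$.*

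**Proof:** Let $\mathcal N$ be the set of words violating at most $10\beta cm$ checks. By expansion, two words of $\mathcal N$ within distance $\delta_0m$ are within distance $20\beta cm$. Being that close is therefore an equivalence relation on $\mathcal N$.

Suppose deterministic strategies lose with probability less than $\beta$. Let $x(t')$ be the word formed by Bob's answers. Call $(t,t')$ *good* if the conditional probability of losing is at most $10\beta$. In that case $x(t')\in\mathcal N$, and $x(t')$ has at most $10\beta m$ values that are bad for $t'$.

Given $t$, draw two independent copies $t',t''$. Their correlation is $\rho^2$. With probability at least $0.8$, both pairs are good. The words $x(t')$ and $x(t'')$ then differ in at most $20\beta m$ places, so they lie in the same class.

For a class $\mathcal K$, let $A_{\mathcal K}$ be the set of $t$ such that $x(t)\in\mathcal K$ and $x(t)$ has at most $10\beta m$ values bad for $t$. These sets are disjoint, and we have shown
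$$\sum_{\mathcal K}\Pr[t',t''\in A_{\mathcal K}]\ge0.8 .$$

Fix a word $x^*\in\mathcal K$. For $t\in A_{\mathcal K}$ it has at most $30\beta cm\le m/40$ bad values. For Gaussian $t$, each of its $m/2$ values in $I$ is bad independently with probability greater than $0.15$. Hoeffding's inequality gives $\mu(A_{\mathcal K})\le e^{-m/100}$. By hypercontractivity,
$$\Pr[t',t''\in A_{\mathcal K}]\le\mu(A_{\mathcal K})^{1+(1-\rho)/2}\le\mu(A_{\mathcal K})/e .$$
The sum over all classes is at most $1/e$, a contradiction. □

### 5.2 The instances

**Theorem 5.1** *Fix $\lambda\ge1$ and $\epsilon>0$. Consider any algorithm, of any running time, whose expected cost is at most*
$$\lambda F_{SOL}+(1+2e^{-\lambda}-\epsilon)\,C_{SOL}$$
*for every instance and every integral solution $SOL$. There is a constant $c_0>0$ such that, for infinitely many $n$, two $n^{-c_0}$-close instances differing only in their opening costs have*
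$$\mathbf E f(S\triangle S')\ge c_0\cdot OPT$$
*when the runs share their random bits. In particular, every algorithm with expected ratio $\gamma-\epsilon$ has Lipschitz constant $n^{\Omega(1)}$.*

**Proof:** Let $\varphi=2e^{-\lambda}$. The constants $h$, $M$ and $r$ will be chosen in this order. We define an instance for each $\mathbf t=(t_1,\dots,t_r)$.

*Facilities.* Let $\mathcal E$ be the set of $r$-tuples of checks. There is a facility $(E,a)$ for every $E=(e_1,\dots,e_r)\in\mathcal E$ and every tuple $a=(a_1,\dots,a_r)$ of assignments satisfying these checks. We call $a$ a *label* of $E$. The facility costs $\varphi/|\mathcal E|$ times the *multiplier* $M^\theta$, where
$$\theta=\max\Bigl\{0,\ \max_{k\le r,\ v\in e_k\cap I}\bigl(-a_k(v)\,\hat t_k(v)\bigr)\Bigr\}.$$
A label has multiplier $M$ exactly when it contains a bad value.

*Clients.* Choose a uniform $r$-tuple $V$ of variables. Choose $h$ independent uniform tuples $E^1,\dots,E^h\in\mathcal E$ that contain $V$ coordinatewise. Choose a uniform map $\pi:\{\pm1\}^r\to[h]$. Each outcome is a client, whose demand is its probability. This client is at distance 1 from $(E^l,a)$ whenever $\pi(a|_V)=l$, and at distance 3 from all other facilities. Distinct facilities are at distance 2, and so are distinct clients.

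This is a metric on $n=m^{O(1)}$ points, and it does not depend on $\mathbf t$.

*A good solution.* For each $k$, take a codeword that agrees on $I$ with the signs of $t_k$. For each $E$, open the label given by these codewords. All multipliers are 1, and every client is served at distance 1. So $F_{SOL}=\varphi$, $C_{SOL}=1$, and $OPT\le1+\varphi$.

*The algorithm's solution.* For a solution $S$, let $S_E$ be the set of labels opened at $E$, and let $g=f(S)/\varphi$. Call $E$ *thin* if the multipliers in $S_E$ sum to less than $M/2$. At most a $2g/M$ fraction of the tuples are not thin.

Let $\mathrm{col}(S)$ be the probability that $E^1$ and $E^2$ are both thin and have open labels that agree on $V$. If no two of $E^1,\dots,E^h$ have open labels agreeing on $V$, then over the choice of $\pi$ the client is at distance 3 from $S$ with probability at least $(1-1/h)^{\sum_l|S_{E^l}|}$. Each $E^l$ is uniform in $\mathcal E$. By Jensen's inequality, $S$ therefore costs at least
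$$\varphi g+1+2\Bigl((1-1/h)^{hg}-\frac{2hg}M-h^2\,\mathrm{col}(S)\Bigr).$$

Now take expectations over Gaussian $\mathbf t$ and the random bits. By convexity we may replace $g$ by its mean, which is at most $\lambda+3/\varphi$. For every $g$,
$$\varphi g+1+2e^{-g}\ge\varphi\lambda+1+2e^{-\lambda},$$
while the algorithm's expected cost is at most the right side minus $\epsilon$. Choosing $h$ and then $M$ large enough gives
$$\mathbf E\,\mathrm{col}(S)\ge\xi:=\epsilon/(4h^2).$$
Neither $h$ nor $M$ depends on $r$.

*A strategy for the repeated game.* Alice knows $(\hat{\mathbf t},E)$ and Bob knows $(\hat{\mathbf t}',V)$. They run the algorithm on their own instances with shared random bits, obtaining $S$ and $S'$. Alice answers with a random label in $S_E$. Bob draws a uniform tuple $E'$ containing $V$, and answers with the restriction to $V$ of a random label in $S'_{E'}$. If a set is empty, the answer is arbitrary.

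Each coordinate of $\mathbf t-\mathbf t'$ has variance $400/m$. With probability $1-o(1)$, the two instances are therefore $\delta$-close for $\delta=2m^{-1/3}\ln M$. Call this event $\mathcal C$. For large $m$ we have $e^\delta\le2$. On $\mathcal C$, an open label of a tuple that is thin in Alice's instance then has no bad value in Bob's instance.

Suppose $\mathcal C$ holds, $(V,E,E')$ is counted in $\mathrm{col}(S)$, and $S_{E'}=S'_{E'}$. Then the provers win all $r$ copies with probability at least $1/M^2$. The fraction of tuples with $S_{E'}\ne S'_{E'}$ is at most $f(S\triangle S')/\varphi$. By Lemma 5.1 and parallel repetition,
$$(1-\beta')^r\ge\frac1{M^2}\Bigl(\xi-o(1)-\frac{\mathbf E[f(S\triangle S')\,\mathbf 1_{\mathcal C}]}{\varphi}\Bigr).$$

Choose $r$ so that the left side is at most $\xi/(2M^2)$. For large $m$, some pair of $\delta$-close instances then has $\mathbf E f(S\triangle S')\ge\varphi\xi/4$. Since $OPT\le1+\varphi$ and $\delta=n^{-\Omega(1)}$, the first claim follows. An algorithm with ratio $\gamma-\epsilon$ satisfies the hypothesis with $\lambda=\gamma$. □

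## References

[1] H.-C. An, A. Norouzi-Fard and O. Svensson. Dynamic facility location via exponential clocks. *SODA*, 2015.

[2] S. Bhattacharya, S. Lattanzi and N. Parotsidis. Efficient and stable fully dynamic facility location. *NeurIPS*, 2022.

[3] J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM J. Comput.*, 39, 2010.

[4] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[5] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[6] M. Charikar and S. Guha. Improved combinatorial algorithms for the facility location and $k$-median problems. *FOCS*, 1999.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

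[8] N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

[9] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. *PNAS*, 118, 2021.

[10] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 31, 1999.

[11] X. Guo, J. Kulkarni, S. Li and J. Xian. The power of recourse: better algorithms for facility location in online and dynamic models. arXiv:2002.10658, 2020.

[12] M. Hajiaghayi, M. Mahdian and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[13] K. Jain, M. Mahdian and A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.

[14] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48, 2001.

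[15] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

[16] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for covering problems. *SODA*, 2025.

[17] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Inform. and Comput.*, 222, 2013.

[18] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32, 2003.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[21] M. Pál and É. Tardos. Group strategyproof mechanisms via primal-dual algorithms. *FOCS*, 2003.

[22] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

[23] D. B. Shmoys, É. Tardos and K. Aardal. Approximation algorithms for facility location problems. *STOC*, 1997.

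[24] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 42, 1996.

[25] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.
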